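\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\npre}{n_{\mathrm{pre}}}
\newcommand{\nseq}{n_{\mathrm{seq}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}
\title{The Sample Complexity of Fair Learning under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize how many users are needed to learn an accurate and fair classifier when features and labels are public and sensitive attributes are collected under local differential privacy (LDP). The characterization covers every hypothesis class, every population, every finite family of possibly overlapping groups, and every privacy level. It rests on a quantity $\kappa$, the amount of unfairness that the best LDP mechanism is guaranteed to leave visible in its output.

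If the attributes are privatized in a pre-processing step, a class of VC dimension $d$ needs order $d/\kappa$ users, and a mechanism attaining $\kappa$ is optimal. If users can be queried one after another, the product becomes a sum. Up to logarithmic factors, the cost is then $1/\kappa$ plus the cost of protecting the smallest group alone. We evaluate $\kappa$ for disjoint groups, for intersectional groups, and for every family at high privacy. As a consequence, LDP and fairness can be incompatible. For intersectional groups over $m$ attributes, a task that needs polynomially many users without privacy needs $m^{\Omega(\log m)}$ users under LDP, even with $\eps=m^{0.99}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier can treat demographic groups unequally without ever reading a sensitive attribute, because other features act as proxies. Correcting this requires data on group membership, which people may be unwilling to disclose. Local differential privacy (LDP) \cite{warner,klnrs} addresses the conflict by letting each person randomize their sensitive attributes before reporting them. Mozannar, Ohannessian and Srebro \cite{mos} showed that fair classifiers can be learned from such reports.

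Ghoukasian and Asoodeh \cite{ga} asked which LDP mechanism is best for fairness. They treat the mechanism as a pre-processing step and choose it to minimize the dependence between labels and privatized attributes. Their link from this objective to the fairness of the final classifier assumes that the classifier is already optimal in a discrimination--accuracy sense. They also observe that an incompatibility between fairness and privacy is known in the central model \cite{cummings}, and that the local model lacks such a result.

We study the end goal directly. A learner must output a classifier that is nearly fair with respect to the \emph{true} attributes and nearly as accurate as the best fair classifier in a given class. We measure a mechanism by the number of users that this takes. Our contributions are the following.

\begin{itemize}
\item We define the \emph{visibility} of a mechanism, and write $\kappa$ for its largest value under $\eps$-LDP. Pre-processing needs order $d/\kappa$ users for a class of VC dimension $d$ (Theorem~\ref{thm:pre}). The optimal mechanism is the one that \emph{preserves} the most data unfairness in the worst case.

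\item We show that sequential querying needs about $dv/\alpha^2+1/\kappa$ users (Theorem~\ref{thm:seq}). Here $\alpha$ is the tolerance, and $v$ is the variance of randomized response for the smallest group. Thus the complexity of the model and the complexity of the groups multiply under pre-processing and add under interaction.

\item We evaluate $\kappa$ in three main cases, with explicit mechanisms (Theorem~\ref{thm:eval}). We then prove a super-polynomial incompatibility between LDP and intersectional fairness (Theorem~\ref{thm:inc}). It holds with interaction, and even if the classifier may read the true attributes at prediction time.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:def} fixes the model. Section~\ref{sec:main} states the results, Section~\ref{sec:compare} applies them to mechanisms in use, and Section~\ref{sec:conc} lists what remains open. The proofs are in the Appendix.

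\section{Related Work}\label{sec:related}

Three lines of work bear on our results.

\textbf{LDP and Fairness:}
Our learning problem is essentially that of \cite{mos}, which gives upper bounds for equalized odds with disjoint groups and generalized randomized response. The effect of a fixed randomizer on an unconstrained learner is studied in \cite{amp,makhlouf}, and \cite{ga} optimizes the randomizer. Fair learning with a trusted curator is treated in \cite{jagielski}. Xue and Yu \cite{xueyu} treat a federated model with a binary attribute and smooth regression functions. To our knowledge, matching upper and lower bounds for fair learning from locally private attributes have not appeared before, even for disjoint groups.

\textbf{Locally Private Estimation:}
Edmonds, Nikolov and Ullman \cite{enu} characterize non-interactive estimation of linear queries at small $\eps$ by a factorization norm. Theorem~\ref{thm:eval}(b) is a population-dependent version of their result. Lemma~\ref{lem:vis} follows the modulus-of-continuity method \cite{dl,rs} and uses the staircase mechanisms of \cite{kov}. Our lower bounds use Assouad's method and chi-square contraction as in \cite{djw,act}, and parities are the classical hard instances for LDP \cite{klnrs}. In these works the whole record is private. In our problem the learner has public features and only needs to find one good classifier. Theorem~\ref{thm:seq} shows that this can be much cheaper than any pre-processing approach.

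\textbf{Learning with Many Constraints:}
Fairness over rich families of groups was introduced in \cite{knrw}, and solving fair learning as a zero-sum game is standard \cite{agarwal,knrw}. The closest precedent for Theorem~\ref{thm:seq} is multi-distribution learning \cite{hjz}, where about $(d+k)/\alpha^2$ samples suffice for $k$ distributions \cite{zhang,peng}. Treating each group as a distribution leads to an additive term proportional to the number of groups, which can be exponentially larger than $1/\kappa$. Like \cite{zhang}, we control the trajectory of exponential weights through divergences between its iterates. We use this control differently, bounding the squared increments at every time scale and estimating them in the manner of multilevel Monte Carlo \cite{giles}.

\section{Notation and Definitions}\label{sec:def}

\subsection{Notation}
Users are i.i.d.\ copies of $(X,A,Y)$, with features $X$, a sensitive attribute $A$ in a finite set $\cA$, and a label $Y\in\{0,1\}$. The law $\nu$ of $A$ has full support and, as in \cite{ga}, is known to the designer. The joint law is otherwise arbitrary and unknown.

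A classifier $h$ predicts $1$ with probability $h(X)\in[0,1]$, so its error is $\err(h)=\E[Y+(1-2Y)h(X)]$. The hypothesis class $\cH$ consists of $\{0,1\}$-valued functions of $X$. It contains the zero function and has VC dimension $4\le d<\infty$. We take it to be countable to avoid questions of measurability. Its finite mixtures form $\conv\cH$. The letters $c,C$ denote positive absolute constants.

\subsection{Fairness Metric}
Let $\cG$ be a family of nonempty subsets of $\cA$, called groups. We write $p=\min_{G\in\cG}\nu(G)$ and assume $p\le1/2$. Put $g_G=\one_G/\nu(G)-1$.

\begin{definition}[Statistical parity gap]
For a $[0,1]$-valued function $h$ of $X$, of $A$, or of both,
\[
\Delta(h):=\max_{G\in\cG}\bigl|\E[h\mid A\in G]-\E h\bigr|=\max_{G\in\cG}\bigl|\E[h\,g_G(A)]\bigr|.
\]
The best error at fairness level $\tau$ is $\err^*_\tau:=\inf\{\err(h):h\in\conv\cH,\ \Delta(h)\le\tau\}$.
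\end{definition}

When $\cG$ consists of all singletons, the pairwise gap used in \cite{ga} lies between $\Delta$ and $2\Delta$.

\subsection{Local Differential Privacy}
A mechanism is a channel $Q$ from $\cA$ to a finite set. It is $\eps$-LDP if $Q(z\mid a)\le e^\eps Q(z\mid a')$ for all $z,a,a'$.

\begin{definition}[Protocols]
The learner sees every $(X_i,Y_i)$. User $i$ sends a single report $Z_i\sim Q_i(\cdot\mid A_i)$, where $Q_i$ is $\eps$-LDP. In a \emph{pre-processing} protocol, $Q_i$ may depend on all the public data and on the learner's randomness. In a \emph{sequential} protocol, it may also depend on $Z_1,\dots,Z_{i-1}$.
\end{definition}

\begin{definition}[Fair learning]\label{def:learn}
A protocol learns with tolerance $\alpha$ if, given $\tau\ge0$, and for every joint law with marginal $\nu$, its output satisfies
\[
\Delta(h)\le\tau+\alpha\qquad\text{and}\qquad\err(h)\le\err^*_\tau+\alpha
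\]
with probability at least $2/3$. The output may be any $[0,1]$-valued function of $X$. We write $\npre(\alpha)$ and $\nseq(\alpha)$ for the least number of users needed in the two models.
\end{definition}

Without privacy, $O\bigl((d+\ln|\cG|)/(p\alpha^2)\bigr)$ users suffice (see the proof of Theorem~\ref{thm:pre}).

\subsection{Common LDP Mechanisms}\label{sec:mech}
An \emph{estimator} for $G$ is a real function $\psi$ of the report. Its \emph{bias} is $\E\bigl|\E[\psi(Z)\mid A]-g_G(A)\bigr|$.

\textbf{Randomized response (RR)} \cite{warner}\textbf{:} The bit $B=\one_G(A)$ is flipped with probability $1/(e^\eps+1)$, giving $B'$. Given $B$, the variable $\hat B=((e^\eps+1)B'-1)/(e^\eps-1)$ has mean $B$ and variance $e^\eps/(e^\eps-1)^2$. Hence $\hat B/\nu(G)-1$ is an unbiased estimator for $G$ with second moment at most
\[
v:=\frac{1-p}{p}+\frac{e^\eps}{(e^\eps-1)^2p^2}.
\]
Note that $v\ge1$.

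\textbf{Unary encoding (UE)} \cite{wblj}\textbf{:} For disjoint groups, the user sends one independent bit per group. The bit for $G$ is $1$ with probability $1/2$ if $A\in G$, and with probability $1/(e^\eps+1)$ otherwise. This is $\eps$-LDP. The debiased bit has conditional variance $\one_G(A)+4e^\eps/(e^\eps-1)^2$. Each group therefore has an unbiased estimator with second moment at most
\[
\frac{2-p}{p}+\frac{4e^\eps}{(e^\eps-1)^2p^2}\le4v .
\]

\section{Main Results}\label{sec:main}

\subsection{The Visibility of a Mechanism}
Suppose that a decision is positive with probability $f(A)$, where $f:\cA\to[0,1]$. Its true unfairness is $\Delta(f)$. The unfairness that remains after $A$ is replaced by a report $Z\sim Q(\cdot\mid A)$ can be measured by
\[
U_Q(f):=\Var\bigl(\E[f(A)\mid Z]\bigr).
\]
This is a mean-square counterpart of the data unfairness that is minimized in \cite{ga}.

\begin{definition}[Visibility]
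For $0<\alpha\le1/2$, let
\[
\kappa_Q(\alpha):=\min_{f:\ \Delta(f)\ge\alpha}U_Q(f),\qquad
\kappa(\alpha):=\sup_{Q\ \eps\text{-LDP}}\kappa_Q(\alpha).
\]
\end{definition}

The function $\kappa$ depends only on $\nu$, $\cG$ and $\eps$. It involves neither the features nor the hypothesis class.

\begin{lemma}\label{lem:vis}
Let $Q$ be $\eps$-LDP and $0<\alpha\le1/2$.
\begin{enumerate}
\item[(a)] Some $f$ with $\Delta(f)=\alpha$, not depending on $Q$, has $U_Q(f)\le\alpha^2/v$. Hence $\kappa(\alpha)\le\alpha^2/v$.
\item[(b)] If every group has an estimator with bias at most $\beta<\alpha$ and second moment at most $V$, then $\kappa_Q(\alpha)\ge(\alpha-\beta)^2/V$. In particular, $\kappa(\alpha)>0$.
\item[(c)] If $\kappa_Q(\alpha)>0$, every group has an estimator with bias at most $2\alpha$ and second moment at most $\alpha^2/\kappa_Q(\alpha)$.
\item[(d)] The supremum defining $\kappa(\alpha)$ is attained. There is a finitely supported law $\pi$ on $\{f:\Delta(f)=\alpha\}$, not depending on $Q$, with $\E_{f\sim\pi}U_Q(f)\le\kappa(\alpha)$.
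\end{enumerate}
\end{lemma}

\subsection{Optimal LDP Mechanism: Pre-processing}

\begin{theorem}\label{thm:pre}
For all $\nu,\cG,\cH$, all $\eps>0$ and all $\alpha\le1/200$,
\[
\frac{c\,d}{\kappa(100\alpha)}\ \le\ \npre(\alpha)\ \le\ \frac{C\,(d+\ln|\cG|)}{\kappa(\alpha/8)}.
\]
If every user must apply the same fixed mechanism $Q$, both bounds hold with $\kappa_Q$ in place of $\kappa$.
\end{theorem}

When $d\ge\ln|\cG|$, the bounds agree up to absolute constants in the number of users and in the tolerance. One mechanism, a maximizer of $\kappa_Q$, is then optimal for all such classes and all $\tau$ at once. Letting the mechanism depend on features or labels brings no gain in the worst case.

The theorem also identifies the objective that a designer should use when a fair learner will process the reports. Randomization that hides a disparity leaves the disparity in place and makes it harder to correct. The surviving unfairness should therefore be maximized.

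\subsection{Optimal LDP Protocol: Sequential Queries}

\begin{theorem}\label{thm:seq}
For all $\nu,\cG,\cH$, all $\eps>0$ and all $\alpha\le1/200$, with $L=\ln\bigl(\ln(2|\cG|)/\alpha\bigr)$,
\[
c\left(\frac{dv}{\alpha^2}+\frac1{\kappa(100\alpha)}\right)\le\ \nseq(\alpha)\ \le\ CL^5\ln(2|\cG|)\left(\frac{dv}{\alpha^2}+\frac1{\kappa(\alpha/40)}\right).
\]
\end{theorem}

The first term is the cost of fair learning when the smallest group is the only protected group. The second is the cost of detecting unfairness, and it does not grow with the model. The protocol uses two kinds of reports. Some users apply a maximizer of $\kappa_Q$, and their reports show which constraints matter. The others apply RR to their membership in one adaptively chosen group, and their reports train the classifier.

Theorems~\ref{thm:pre} and~\ref{thm:seq} also hold for equalized opportunity with balanced labels. In that case $\nu$ and $\Delta$ are defined conditionally on $Y=1$. The required changes are given at the end of the Appendix.

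\subsection{Evaluating the Visibility}
Define
\[
\Gamma(\beta):=\min\Bigl\{\max_{G}\|b_G\|_2\ :\ \|z_a\|_2=1\ \ \forall a,\quad \E\bigl|g_G(A)-\langle b_G,z_A\rangle\bigr|\le\beta\ \ \forall G\Bigr\},
\]
where $z_a$ and $b_G$ range over Euclidean vectors. In terms of their Gram matrix, $\Gamma^2$ is the value of a semidefinite program of size polynomial in $|\cA|$ and $|\cG|$.

For $\cA=\{\pm1\}^m$ and $1\le r\le m$, let $\cG_r$ be the family of intersectional groups obtained by fixing the values of $r$ attributes.

\begin{theorem}\label{thm:eval}
Let $0<\alpha\le1/2$.
\begin{enumerate}
\item[(a)] For disjoint groups and every $\eps$, we have $\alpha^2/(4v)\le\kappa(\alpha)\le\alpha^2/v$. UE achieves the lower bound.
\item[(b)] For every $\nu$ and $\cG$, and $\eps\le1$,
\[
\frac{c\,\eps^2\alpha^2}{\Gamma(\alpha/2)^2}\le\kappa(\alpha)\le\frac{C\eps^2\alpha^2}{\Gamma(4\alpha)^2}.
\]
The lower bound is achieved by applying RR to the sign of $\langle\omega,z_A\rangle$, for a public Gaussian vector $\omega$.
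\item[(c)] For $\cG_r$ with $\nu$ uniform, $1\le\eps\le m$ and $s=\max(r,\eps)$,
\[
\alpha^2(cs/m)^r\le\kappa(\alpha)\le\alpha^2(e^2s/m)^r.
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab} collects the resulting rates. For example, protecting each of $m$ attributes separately at $\eps=1$ costs $dm$ with pre-processing and $d+m$ with sequential queries.

\begin{table}[h]
\centering
\caption{Number of users, omitting $\alpha^{-2}$ and logarithmic factors. The last row also omits factors $2^{O(r)}$.}\label{tab}
\begin{tabular}{lccc}
\toprule
Groups & No privacy (upper bound) & Pre-processing & Sequential\\
\midrule
Disjoint, any $\eps$ & $d/p$ & $dv$ & $dv$\\
Arbitrary, $\eps\le1$ & $d/p$ & $d\,\Gamma^2/\eps^2$ & $(d/p^2+\Gamma^2)/\eps^2$\\
$\cG_r$, $1\le\eps\le m$ & $d$ & $d\,(m/s)^r$ & $d+(m/s)^r$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Incompatibility of LDP and Intersectional Fairness}
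Write $\chi_T(a)=\prod_{i\in T}a_i$ for $T\subseteq[m]$.

\begin{theorem}\label{thm:inc}
Let $\nu$ be uniform on $\{\pm1\}^m$ and let $\eps>0$. Suppose that a sequential protocol with $n\ge1$ users learns with tolerance $1/200$, where we now allow its output to be a function of both $X$ and $A$. If $\cG=\cG_r$, then
\[
n\ge c\left(\frac{m}{e^2\max(r,\eps)}\right)^{r}.
\]
If $\cG$ consists of the groups $\{\chi_T=1\}$ with $T\neq\emptyset$, then $n\ge c\,2^me^{-\eps}$.
\end{theorem}

Take $r=\lfloor\log_2m\rfloor$, so that every group holds at least a $1/m$ fraction of the population. Without privacy, $O(m(d+\ln^2m))$ users suffice. Under LDP with any $\eps\le m^{0.99}$, the requirement is $m^{\Omega(\log m)}$. In the second family every group is half of the population, and $O(d+m)$ users suffice without privacy, so the gap is exponential.

\section{Comparison with Existing LDP Mechanisms}\label{sec:compare}

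The last part of Theorem~\ref{thm:pre} lets us compare mechanisms by calculation.

\textbf{Binary attributes.} Let $\cG$ consist of the two singletons. By Lemma~\ref{lem:vis}(a) and (b), RR has visibility exactly $\alpha^2/v$ and is optimal. The binary mechanism of \cite{ga} reports the minority value truthfully with probability $1-e^{-\eps}/2$, and replaces the majority value by a fair coin. With $t=(1-e^{-\eps})/2$, its visibility is
\[
\frac{\alpha^2p^2t^2}{1/4-p^2t^2}\le\frac43\alpha^2p^2 .
\]
For $\eps\ge\ln(1/p)$ we have $v\le5/p$. That mechanism was designed for a different objective, and for fair learning in this range it needs $\Omega(1/p)$ times as many users as RR.

\textbf{Non-binary attributes.} Consider $k$ equal groups and generalized randomized response, the mechanism used in \cite{mos}. It reports the true value with probability $e^\eps/(e^\eps+k-1)$, and a uniformly random other value otherwise. Taking $f=\alpha\one_G/(1-1/k)$ gives
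\[
\kappa_Q(\alpha)\le\frac{\alpha^2(e^\eps-1)^2}{(k-1)(e^\eps+k-1)^2}.
\]
For $\eps\le1$, every learner that uses these reports needs $\Omega(dk^3/(\eps\alpha)^2)$ users. With UE, $O((d+\ln k)k^2/(\eps\alpha)^2)$ users suffice.

\section{Conclusion}\label{sec:conc}

The cost of fair learning under LDP is governed by how much unfairness a private report can keep visible. Pre-processing is optimal for disjoint groups. For overlapping groups it pays the cost of detecting unfairness once per dimension of the model, whereas sequential queries pay it once in total. For rich intersectional families, even that single payment is super-polynomial.

Our bounds leave some slack. They compare $\kappa$ at tolerances that differ by a constant factor, which is immaterial in Theorem~\ref{thm:eval}(a) and (c). We do not know whether the factor $L^5\ln(2|\cG|)$ in Theorem~\ref{thm:seq} is needed. We also assume that $\nu$ is known and that each user reports once. Apart from Theorem~\ref{thm:inc}, the results concern classifiers that do not read $A$ at prediction time. Removing these restrictions is open.

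\section{Appendix}

We use the following standard bounds. The first combines the maximal inequality \cite[Theorem 2.14.1]{vw}, with envelope $|\xi|$, and the covering bound for VC classes \cite[Section 2.6]{vw}. The second then follows from Talagrand's inequality in the form of \cite{bousquet}.

\begin{lemma}\label{lem:vc}
Let $(X_i,\xi_i)_{i\le N}$ be i.i.d., and let $W=\sup_{h\in\conv\cH}\bigl|\frac1N\sum_ih(X_i)\xi_i-\E[h(X)\xi]\bigr|$. Then $\E W\le C_0\sqrt{d\,\E\xi^2/N}$ for an absolute constant $C_0$. If also $|\xi|\le M$, then with probability at least $1-e^{-t}$,
\[
W\le C\Bigl(\sqrt{(d+t)\,\E\xi^2/N}+Mt/N\Bigr).
\]
\end{lemma}

Throughout, $q(z)=\sum_a\nu(a)Q(z\mid a)$. Since $Z$ and $X$ are independent given $A$, an estimator $\psi$ for $G$ with bias $\beta$ satisfies
\begin{equation}\label{eq:bias}
\bigl|\E[h(X)\psi(Z)]-\E[h(X)g_G(A)]\bigr|\le\beta\qquad\text{for every classifier }h.
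\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:vis}]
Multiplying $f$ by $t\in[0,1]$ multiplies $\Delta(f)$ by $t$ and $U_Q(f)$ by $t^2$. So the minimum defining $\kappa_Q$ may be taken over $\Delta(f)=\alpha$.

\textbf{(a)} Take $G$ with $\nu(G)=p$ and $f=\alpha\one_G/(1-p)$. Then $f$ takes values in $[0,1]$ and $\Delta(f)\ge\E[fg_G]=\alpha$. The posterior $\Pr(A\in G\mid Z)$ has mean $p$. By privacy it lies in $[p_-,p_+]$, where $p_\pm=pe^{\pm\eps}/(pe^{\pm\eps}+1-p)$. Its variance is therefore at most
\[
(p_+-p)(p-p_-)=\frac{p^2(1-p)^2(e^\eps-1)^2}{e^\eps+p(1-p)(e^\eps-1)^2}=\frac{(1-p)^2}{v}.
\]
Thus $U_Q(f)\le\alpha^2/v$. Scale $f$ down so that $\Delta(f)=\alpha$.

\textbf{(b)} Suppose $|\E[fg_G]|\ge\alpha$, and let $\psi$ be the estimator for $G$. Since $\E g_G=0$ and $|f-\E f|\le1$,
\[
\alpha-\beta\le\bigl|\E[(f(A)-\E f)\psi(Z)]\bigr|\le\sqrt{U_Q(f)\,V}.
\]
Applying RR to a uniformly random group, and reporting which group was used, gives unbiased estimators for all groups. Hence $\kappa(\alpha)>0$.

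\textbf{(c)} Fix $G$ and put $\lambda=\alpha/\sqrt{\kappa_Q(\alpha)}$. Suppose that $\|u\|_\infty\le1$ and $b:=\E[ug_G]>2\alpha$. Then $f=\alpha(1+u)/b$ takes values in $[0,1]$ and has $\Delta(f)\ge\alpha$. Therefore $\kappa_Q(\alpha)\le(\alpha/b)^2\|\E[u\mid Z]\|_2^2$, that is, $b\le\lambda\|\E[u\mid Z]\|_2$. By homogeneity, every $u:\cA\to\mathbb{R}$ satisfies
\[
\E[ug_G]\le2\alpha\|u\|_\infty+\lambda\|\E[u\mid Z]\|_2 .
\]
With respect to the inner product of $L_2(\nu)$, the right side is the support function of the compact convex set
\[
\bigl\{e+\E[\psi(Z)\mid A=\cdot\,]\ :\ \E|e(A)|\le2\alpha,\ \E\psi^2\le\lambda^2\bigr\}.
\]
So $g_G$ belongs to this set, which is the claim.

\textbf{(d)} We have $U_Q(f)=\sum_zF_f(Q(z\mid\cdot))$, where $F_f(y)=(\E[(f-\E f)y])^2/\E y$. On positive vectors, $F_f$ is convex and positively homogeneous, hence subadditive. For $S\subseteq\cA$, let $y_S(a)=e^{\eps\one_S(a)}$.

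Each nonzero column of $Q$, divided by its least entry, lies in the cube $[1,e^\eps]^{\cA}$. It is therefore a nonnegative combination of the vertices $y_S$. Adding these combinations over $z$ gives a point $\mu$ of the polytope $\{\mu\ge0:\sum_S\mu_Sy_S=1\}$ such that
\[
U_Q(f)\le\sum_S\mu_SF_f(y_S)\qquad\text{for all }f.
\]
Conversely, each $\mu$ in the polytope defines the $\eps$-LDP mechanism $Q(S\mid a)=\mu_Sy_S(a)$, for which equality holds. Now apply the minimax theorem to this polytope and the convex hull of the compact set $\{(F_f(y_S))_S:\Delta(f)=\alpha\}$. The maximizer is an optimal mechanism. The minimizer is a finite convex combination, which gives $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
The upper bound applies Lemma~\ref{lem:vc} to the estimators of Lemma~\ref{lem:vis}(c). For the lower bound, we build an instance in which accuracy forces a disparity on two points. Fairness can then be restored only by learning order $d$ hidden signs.

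\textbf{Step 1: Upper bound.}
Put $\beta=\alpha/8$. Let all users apply $Q$, and put $V=\beta^2/\kappa_Q(\beta)$. By Lemma~\ref{lem:vis}(a), $V\ge1$. Take the estimators of Lemma~\ref{lem:vis}(c) and clip them to $[-V/\beta,V/\beta]$. Clipping changes each by at most $\beta$ in $L_1$. The clipped estimators $\psi_G$ thus have bias at most $3\beta$ and second moment at most $V$.

Define $\widehat\Delta(h)=\max_G|\frac1n\sum_ih(X_i)\psi_G(Z_i)|$, and let $\widehat\err$ be the empirical error. Suppose $n\ge C(d+\ln|\cG|)V/\beta^2$. By Lemma~\ref{lem:vc}, \eqref{eq:bias} and a union bound, with probability at least $2/3$,
\[
|\widehat\Delta-\Delta|\le4\beta\quad\text{and}\quad|\widehat\err-\err|\le\beta\qquad\text{on }\conv\cH .
\]
Output a minimizer of $\widehat\err$ over $\conv\cH$ subject to $\widehat\Delta\le\tau+4\beta$. Every $h$ with $\Delta(h)\le\tau$ is feasible. So the output has $\Delta\le\tau+8\beta$ and error at most $\err^*_\tau+2\beta$. Taking $Q$ to be optimal proves the upper bound. The non-private bound stated after Definition~\ref{def:learn} follows in the same way, with $g_G(A)$ in place of $\psi_G(Z)$.

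\textbf{Step 2: The hard instance.}
Let $f$ satisfy $\Delta(f)=a$ and put $u=(f-\E f)/2$. Then $|u|\le1/2$, $\E u=0$ and $\max_G|\E[ug_G]|=a/2$. Let $D=\lfloor d/2\rfloor-1\ge d/5$, and fix shattered points $x_{j,\sigma}$ for $0\le j\le D$ and $\sigma=\pm1$. For $\theta\in\{\pm1\}^D$, with $\theta_0=1$, define a joint law as follows.
\begin{itemize}
\item Each $x_{0,\sigma}$ has mass $1/4$, and each other point has mass $1/(4D)$.
\item Given $X=x_{j,\sigma}$, the attribute has law $(1+\sigma\theta_ju)\nu$.
\item The label is $1$ at $x_{0,+}$, is $0$ at $x_{0,-}$, and is an independent fair coin elsewhere.
\end{itemize}
The marginal of $A$ is $\nu$, and the law of $(X,Y)$ does not depend on $(f,\theta)$.

For a classifier $h$, put $y_j=h(x_{j,+})-h(x_{j,-})$ and $R=-\frac1D\sum_{j\ge1}\theta_jy_j\in[-1,1]$. Then
\begin{equation}\label{eq:inst}
\err(h)=\frac12-\frac{y_0}4,\qquad \E[hg_G]=\frac{y_0-R}{4}\,\E[ug_G],\qquad\Delta(h)=\frac a8\,|y_0-R|.
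\end{equation}
Some member of $\cH$ has $y_0=1$ and $y_j=-\theta_j$ for $j\ge1$, so $\err^*_0=1/4$.

Take $\tau=0$ and $a=100\alpha\le1/2$. A successful output has $R\ge1-4\alpha-0.08\ge0.9$. Every learner with tolerance $\alpha$ therefore satisfies
\begin{equation}\label{eq:R}
\E R\ge\tfrac23\cdot0.9-\tfrac13>\tfrac14 .
\end{equation}

\textbf{Step 3: Information about the signs.}
Let $P_{f,\theta}$ be the law of the transcript, including the public data and the learner's randomness. Let $\theta^j$ be $\theta$ with sign $j$ flipped. A user at $x_{j,\sigma}$ who applies $Q$ sends a report with law $(1+\sigma\theta_j\delta)q$. Here $\delta(z)=\E[u(A)\mid Z=z]$ is computed under $\nu$, so $|\delta|\le1/2$ and $\E_q\delta^2=U_Q(f)/4$. Bounding relative entropy by chi-square divergence gives
\[
\KL\bigl((1\pm\delta)q\,\big\|\,(1\mp\delta)q\bigr)\le8\,\E_q\delta^2=2U_Q(f).
\]
Each user is affected by at most one of the signs. So for any sequential protocol, the chain rule gives
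\[
\sum_{j\ge1}\KL(P_{f,\theta}\|P_{f,\theta^j})\le2\sum_{i\le n}\E\,U_{Q_i}(f).
\]
Let $\theta$ be uniform and let $f$ be drawn independently from any law. Then $\E[-\theta_jy_j]$ is at most the mean total variation distance between $P_{f,\theta}$ and $P_{f,\theta^j}$. By \eqref{eq:R} and the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:assouad}
\frac1{16}\le(\E R)^2\le\frac1D\sum_{i\le n}\E\,U_{Q_i}(f).
\end{equation}

Draw $f$ from the law $\pi$ of Lemma~\ref{lem:vis}(d) at tolerance $100\alpha$. In a pre-processing protocol, $Q_i$ is independent of $f$, so each term of the sum is at most $\kappa(100\alpha)$. This gives $n\ge D/(16\kappa(100\alpha))$. For a fixed mechanism $Q$, take instead the $f$ that attains $\kappa_Q(100\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Step 1 proves the lower bound. Steps 2--5 minimize $\Delta$ over a convex set of classifiers by running exponential weights on the constraints. Training on a fresh sample in every round would cost order $dv/\alpha^4$. We instead estimate the changes of the weights at every time scale, and show that their squares have a small sum. Step 6 adds the accuracy requirement.

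\textbf{Step 1: Lower bound.}
Apply \eqref{eq:assouad} with the fixed $f$ of Lemma~\ref{lem:vis}(a) at tolerance $100\alpha$. Each term is at most $(100\alpha)^2/v$, so $n\ge c\,dv/\alpha^2$.

For the other term, let $P_0$ be the law of the transcript when $u=0$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\KL(q\|(1\pm\delta)q)\le U_Q(f)/4$. The chain rule gives
\begin{equation}\label{eq:null}
\KL(P_0\|P_{f,\theta})\le\frac14\sum_{i\le n}\E_{P_0}U_{Q_i}(f).
\end{equation}
Under $P_0$, the law of $Q_i$ does not depend on $f$. Averaging over $f\sim\pi$ therefore bounds the right side by $n\kappa(100\alpha)/4$. If the transcript is drawn from $P_0$ and $\theta$ is uniform and independent of it, then $R$ has mean zero. Pinsker's inequality and \eqref{eq:R} now give $1/4\le2\sqrt{n\kappa(100\alpha)/8}$. Hence $n\ge1/(8\kappa(100\alpha))$.

\textbf{Step 2: Estimating a combination of constraints.}
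Index the $K=2|\cG|$ constraints by $k=(G,\sigma)$ with $\sigma=\pm1$, and put $\ell_k(h)=\sigma\E[hg_G]$. Then $|\ell_k(h)|\le1$ and $\Delta(h)=\max_k\ell_k(h)$.

Given a nonzero $b\in\mathbb{R}^K$ and $\eta>0$, take $\lceil C_0^2dv\|b\|_1^2/\eta^2\rceil$ fresh users. For each of them, draw $k=(G,\sigma)$ with probability $|b_k|/\|b\|_1$ and request RR for $G$. Multiply the resulting estimator by $\sigma\operatorname{sign}(b_k)\|b\|_1$, and call the product $\xi$. Then $\E[h(X)\xi]=\langle b,\ell(h)\rangle$ and $\E\xi^2\le v\|b\|_1^2$. By Lemma~\ref{lem:vc}, the empirical mean $\widehat S_b(h)$ of $h(X)\xi$ satisfies
\begin{equation}\label{eq:comb}
\E\sup_{h\in\conv\cH}\bigl|\widehat S_b(h)-\langle b,\ell(h)\rangle\bigr|\le\eta .
\end{equation}
For $b=0$ we use no users and set $\widehat S_b=0$.

\textbf{Step 3: The subroutine.}
Fix a nonempty convex set $\cF\subseteq\conv\cH$, and put
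\[
\beta=\alpha/40,\qquad V=\beta^2/\kappa(\beta)\ge1,\qquad T=\lceil\beta^{-2}\ln K\rceil,\qquad J=\lfloor\log_2T\rfloor+1 .
\]
Let $Q^*$ attain $\kappa(\beta)$, and let $\psi_G$ be its estimators from Lemma~\ref{lem:vis}(c).

We maintain probability vectors $w_t\in\mathbb{R}^K$, starting from the uniform vector $w_1$. For $i\ge1$, let $\bar w_{j,i}$ be the average of $w_t$ over the block $I_{j,i}=\{(i-1)2^j+1,\dots,i2^j\}$. Put $\bar w_{j,0}=0$ and
\[
b_{j,i}=\bar w_{j,i}-\bar w_{j+1,\lfloor i/2\rfloor}.
\]
The vector $b_{j,i}$ is known at the start of round $i2^j$. By telescoping,
\begin{equation}\label{eq:tele}
w_t=\sum_{j:\,2^j\le t}b_{j,\lfloor t/2^j\rfloor}.
\end{equation}
Round $t=1,\dots,T$ has three parts.
\begin{enumerate}
\item For each $j$ such that $2^j$ divides $t$, run Step 2 for $b_{j,t/2^j}$ with $\eta=\beta/J$, and store the estimate.
\item Add the stored estimates for the terms of \eqref{eq:tele}. Choose $h_t\in\cF$ that minimizes this sum to within $\beta$.
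\item Let $\lceil V\rceil$ fresh users apply $Q^*$. For $k=(G,\sigma)$, average $\sigma h_t(X)\psi_G(Z)$ over these users and clip the average to $[-1/\beta,1/\beta]$. Call the result $\hat\ell_{t,k}$, and set $w_{t+1,k}\propto w_{t,k}\exp(\beta\hat\ell_{t,k})$.
\end{enumerate}
The output is $\bar h=\frac1T\sum_th_t\in\cF$.

\textbf{Step 4: Accuracy of the subroutine.}
Define $\phi(w)=\inf_{h\in\cF}\langle w,\ell(h)\rangle$. Let $w^*$ maximize $\phi$ over probability vectors, and put $\phi^*=\phi(w^*)\le\inf_{\cF}\Delta$. The sum \eqref{eq:tele} has at most $J$ terms, so by \eqref{eq:comb} the function minimized in part 2 has expected uniform error at most $\beta$. Hence
\begin{equation}\label{eq:br}
\E\langle w_t,\ell(h_t)\rangle\le\E\phi(w_t)+3\beta .
\end{equation}

Write $\E_t$ for expectation given everything before part 3 of round $t$. Before clipping, each average has conditional bias at most $2\beta$ by \eqref{eq:bias}, and conditional variance at most $1$. Its second moment is thus at most $(1+2\beta)^2+1\le3$. Clipping changes a number $x$ by at most $\beta x^2/4$. Therefore
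\begin{equation}\label{eq:audit}
|\E_t\hat\ell_{t,k}-\ell_k(h_t)|\le3\beta,\qquad\E_t\hat\ell_{t,k}^2\le3,\qquad|\beta\hat\ell_{t,k}|\le1 .
\end{equation}
Let $\Lambda_t=\ln\sum_kw_{t,k}\exp(\beta\hat\ell_{t,k})$. Using $e^x\le1+x+x^2$ for $|x|\le1$, together with \eqref{eq:br} and \eqref{eq:audit}, we obtain
\begin{equation}\label{eq:Lambda}
\E\Lambda_t\le\beta\bigl(\E\phi(w_t)+9\beta\bigr).
\end{equation}
Since $w_{T+1,k}\le1$, we have $\beta\sum_t\hat\ell_{t,k}\le\ln K+\sum_t\Lambda_t$ for every $k$. As $\ln K\le\beta^2T$, this gives
\[
\E\max_k\sum_t\hat\ell_{t,k}\le T(\phi^*+10\beta).
\]
The same bound on $e^x$ gives $\E_t\exp\bigl(\beta(\E_t\hat\ell_{t,k}-\hat\ell_{t,k})\bigr)\le e^{3\beta^2}$. Iterating over $t$, summing over $k$ and applying Jensen's inequality, we get
\[
\E\max_k\sum_t(\E_t\hat\ell_{t,k}-\hat\ell_{t,k})\le\frac{\ln K}{\beta}+3\beta T\le4\beta T .
\]
Adding the last two bounds and the bias in \eqref{eq:audit} yields
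\begin{equation}\label{eq:sub}
\E\Delta(\bar h)\le\inf_{\cF}\Delta+17\beta .
\end{equation}

\textbf{Step 5: Cost of the subroutine.}
Let $w$ be a probability vector determined before part 3 of round $t$. We have
\[
\KL(w\|w_{t+1})-\KL(w\|w_t)=\Lambda_t-\beta\langle w,\hat\ell_t\rangle,
\]
and $\langle w,\ell(h_t)\rangle\ge\phi(w)$ because $h_t\in\cF$. By \eqref{eq:audit} and \eqref{eq:Lambda},
\begin{equation}\label{eq:step}
\E\bigl[\KL(w\|w_{t+1})-\KL(w\|w_t)\bigr]\le\beta\,\E\bigl[\phi(w_t)-\phi(w)+12\beta\bigr].
\end{equation}
Put $e_t=\phi^*-\E\phi(w_t)\ge0$. We use \eqref{eq:step} twice. First take $w=w^*$ and sum over all rounds. Since $\KL(w^*\|w_1)\le\ln K\le\beta^2T$, we get
\begin{equation}\label{eq:sume}
\sum_{t\le T}e_t\le13\beta T .
\end{equation}
Next take $w=w_s$, sum over rounds $s,\dots,t-1$, and use $\phi\le\phi^*$. Pinsker's inequality gives
\begin{equation}\label{eq:move}
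\E\|w_t-w_s\|_1^2\le2\,\E\KL(w_s\|w_t)\le2\beta(t-s)(e_s+12\beta),\qquad s<t.
\end{equation}

Fix a level $j$. We have $\|b_{j,1}\|_1=1$. For $i\ge2$, the vector $b_{j,i}$ is the mean of $\bar w_{j,i}-\bar w_{j,i'}$ over the two indices $i'\in\{2\lfloor i/2\rfloor-1,\,2\lfloor i/2\rfloor\}$. Both indices lie in $\{i-2,i-1,i\}$, and $i'=i$ contributes zero. If $i'<i$, all $s\in I_{j,i'}$ and $t\in I_{j,i}$ satisfy $0<t-s\le3\cdot2^j$. By convexity and \eqref{eq:move},
\[
\E\|\bar w_{j,i}-\bar w_{j,i'}\|_1^2\le6\beta\sum_{s\in I_{j,i'}}(e_s+12\beta).
\]
Each $i'$ occurs for at most two values of $i$, each time with weight $1/2$. By convexity and \eqref{eq:sume},
\[
\sum_{i\le T/2^j}\E\|b_{j,i}\|_1^2\le1+150\beta^2T=O(\ln K).
\]
There are $J$ levels and at most $2T$ pairs $(j,i)$. The expected number of users is therefore at most
\begin{equation}\label{eq:cost}
T\lceil V\rceil+2T+O\!\left(\frac{dvJ^3\ln K}{\beta^2}\right)=O\!\left(\Bigl(\frac{dvJ^3}{\beta^2}+\frac1{\kappa(\beta)}\Bigr)\ln K\right).
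\end{equation}

\textbf{Step 6: Searching for the best error.}
By Lemma~\ref{lem:vc}, the public data of $O(d/\beta^2)$ users give $|\widehat\err-\err|\le\beta$ on $\conv\cH$ with probability at least $0.95$. For each integer $i$, let $\cF_i=\{h\in\conv\cH:\widehat\err(h)\le i\beta\}$. Put $M=\lceil\log_2(1/\beta+2)\rceil$ and $M'=\lceil\log_2(20M)\rceil$.

We test an index $i$ as follows. Reject if $\cF_i$ is empty. Otherwise, run the subroutine $M'$ times on $\cF_i$. Estimate $\Delta$ of each output to within $3\beta$, with failure probability at most $1/(20MM')$. By \eqref{eq:bias}, the median of means of $h(X)\psi_G(Z)$ does this with $O(V\ln(KMM')/\beta^2)$ fresh users applying $Q^*$. Accept if some estimate is at most $\tau+37\beta$, and record that output.

By \eqref{eq:sub} and Markov's inequality, each run has $\Delta(\bar h)\le\inf_{\cF_i}\Delta+34\beta$ with probability at least $1/2$. So, with probability at least $0.9$ over $M$ tests, two things hold. Every recorded classifier has $\Delta\le\tau+40\beta$, and no rejected set $\cF_i$ contains a classifier with $\Delta\le\tau$.

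Run a binary search. Start with $-1$ as a rejected index, and with $\lceil1/\beta\rceil$ as an accepted index whose recorded classifier is zero. After at most $M$ tests we have a rejected index $i$ and an accepted index $i+1$. Rejection of $i$ gives $\err^*_\tau\ge(i-1)\beta$. The classifier recorded for $i+1$ has error at most $(i+2)\beta\le\err^*_\tau+3\beta$, and it has $\Delta\le\tau+\alpha$.

Each of $M$, $M'$ and $J$ is $O(L)$. By \eqref{eq:cost}, the expected number of users is within the claimed bound. Stopping at $20$ times that bound adds at most $0.05$ to the failure probability, which is then at most $0.2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
\textbf{(a)} Combine Lemma~\ref{lem:vis}(a) and (b) with the second moment of UE from Section~\ref{sec:mech}.

\textbf{(b)} Take vectors attaining $\Gamma(\alpha/2)$. Draw a standard Gaussian vector $\omega$, and report the set $S=\{a:\langle\omega,z_a\rangle\ge0\}$ together with RR for $\one_S(A)$. Put
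\[
\psi_G=\sqrt{\pi/2}\;\E[\langle\omega,b_G\rangle\mid S]\,(2\hat B-1).
\]
Then $\E[\psi_G\mid A=a]=\sqrt{\pi/2}\,\E[\langle\omega,b_G\rangle\operatorname{sign}\langle\omega,z_a\rangle]=\langle b_G,z_a\rangle$, so the bias is at most $\alpha/2$. Also $|2\hat B-1|=(e^\eps+1)/(e^\eps-1)$, so $\E\psi_G^2\le C\Gamma(\alpha/2)^2/\eps^2$. Lemma~\ref{lem:vis}(b) gives the lower bound.

Conversely, take an optimal $Q$ and the estimators of Lemma~\ref{lem:vis}(c). Since $|\E\psi_G|\le2\alpha$, the centered estimator $\psi_G-\E\psi_G$ has bias at most $4\alpha$. Its conditional mean given $A=a$ is the inner product in $L_2(q)$ of $\psi_G$ with $Q(\cdot\mid a)/q-1$. The latter vector has norm at most $e^\eps-1$. Rescale it, and pad it to unit length in an orthogonal direction. This shows that $\Gamma(4\alpha)\le(e^\eps-1)\alpha/\sqrt{\kappa(\alpha)}$.

\textbf{(c)} For any $\eps>0$ and any report $z$, the posterior density $F=Q(z\mid\cdot)/q(z)$ has mean $1$ and is at most $e^\eps$. Its Fourier coefficients are $\hat F(T)=\E[\chi_T(A)\mid Z=z]$. The hypercontractive inequality \cite{odonnell} states that $\sum_T\rho^{|T|}\hat F(T)^2\le\|F\|_{1+\rho}^2$ for $0<\rho\le1$. Since $\E F^{1+\rho}\le e^{\eps\rho}$, the right side is at most $e^{2\eps\rho}$. Take $\rho=r/s$ and use $\binom mr\ge(m/r)^r$. For a uniformly random set $T$ of size $r$, we obtain
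\begin{equation}\label{eq:level}
\E_T\,\E_Z\bigl[\E[\chi_T(A)\mid Z]^2\bigr]\le(e^2s/m)^r .
\end{equation}
The functions $f=\alpha(1+\chi_T)$ have $\Delta(f)=\alpha$, which proves the upper bound.

For the lower bound, choose and report a uniformly random set $S$ of $s'=\max(r,\lfloor\eps\rfloor)\ge s/2$ attributes. A given set $T$ of size $r$ lies in $S$ with probability $\binom{s'}r/\binom mr\ge(s'/(em))^r$. There are two cases.
\begin{itemize}
\item If $\lfloor\eps\rfloor\ge r$, report each attribute in $S$ by RR with budget $1$. The debiased signs satisfy $\hat a_i^2\le5$. For $G=\{a:a_i=b_i\ \forall i\in T\}$ with $T\subseteq S$, the estimator $\prod_{i\in T}(1+b_i\hat a_i)-1$ is unbiased and has second moment at most $6^r$.
\item Otherwise $s'=r$. Apply UE with budget $1$ to the $2^r$ groups defined by $S$. The second moments are at most $8\cdot4^r$.
\end{itemize}
In both cases, multiply by $\one\{T\subseteq S\}/\Pr(T\subseteq S)$. This gives unbiased estimators with second moment at most $(Cm/s)^r$, and Lemma~\ref{lem:vis}(b) applies.
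\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
For the first family, let $T$ be uniform over the $N=\binom mr$ sets of size $r$. For the second, let $T$ be uniform over the $N=2^m-1$ nonempty sets. The claimed lower bounds are at most $2cN$, so we may assume $N\ge30000$. The left side of \eqref{eq:level} is at most $\lambda$, where $\lambda=(e^2\max(r,\eps)/m)^r$ in the first case. In the second case we may take $\lambda=e^\eps/N$, by Parseval's identity.

Use the instance from Step 2 of the proof of Theorem~\ref{thm:pre}, with $\tau=0$, uniform $\theta$, and $f=(1+\chi_T)/2$. Thus $u=\chi_T/4$. For an output $h(x,a)$, define
\[
\bar h(x)=\E_\nu h(x,\cdot),\qquad h_T(x)=\E_\nu[h(x,\cdot)\chi_T],\qquad\gamma=\E_X|h_T(X)| .
\]
At $x=x_{j,\sigma}$ we have
\[
\E[h\mid X=x]=\bar h(x)+\sigma\theta_jh_T(x)/4,\qquad\E[h\chi_T\mid X=x]=h_T(x)+\sigma\theta_j\bar h(x)/4 .
\]
So replacing $h$ by $\bar h$ changes each of $\err(h)$ and $\E[h\chi_T]$ by at most $\gamma$. In both families, $\chi_T$ is an average of functions $\pm g_G$, so $|\E[h\chi_T]|\le\Delta(h)$.

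Define $y_0$ and $R$ from $\bar h$. As in \eqref{eq:inst}, we have $\err(\bar h)=1/2-y_0/4$ and $\E[\bar h\chi_T]=(y_0-R)/16$. If $h$ is successful and $\gamma\le1/50$, then $y_0\ge0.9$ and $|y_0-R|\le0.4$. Hence the event $\{R>0\}\cup\{\gamma>1/50\}$ has probability at least $2/3$.

Now draw the transcript from $P_0$, independently of $(T,\theta)$. By symmetry, $\Pr(R>0)\le1/2$. By Parseval's identity, $\E\gamma^2\le1/N$, so $\Pr(\gamma>1/50)\le1/12$. The same event now has probability at most $7/12$.

The two joint laws of $(T,\theta)$ and the transcript are thus at total variation distance at least $1/12$. By \eqref{eq:null}, their relative entropy is at most $n\lambda/16$. Pinsker's inequality gives $n\ge2/(9\lambda)$.
\end{proof}

\begin{proof}[Extension to equalized opportunity]
Let $\Pr(Y=1)=1/2$, and define $\nu$ and $\Delta$ conditionally on $Y=1$. In the upper bounds, request reports only from users with $Y=1$, and estimate the error from all users as before. This costs a constant factor.

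In the lower bounds, give the users with $Y=1$ the law of $(X,A)$ from the hard instance. Give the users with $Y=0$ the same law of $X$, except that the mass of $x_{0,+}$ is moved to $x_{0,-}$, and give them an independent attribute with law $\nu$. Their reports carry no information about $(f,\theta)$. The only change in \eqref{eq:inst} is that $\err(h)=1/2-y_0/8$. A successful output then has $R\ge1-8\alpha-0.08\ge0.88$, so $\E R>1/4$ still holds. The remaining steps are unchanged.
\end{proof}

\end{document}
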